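# Tight Bounds for Online Migration of Cooling Data in Cloud Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stored objects usually cool: they attract fewer requests as they age. Mansouri, Toosi and Buyya took this as the reason to migrate objects between data centers. They stated competitive ratios of $2\gamma-1$ and $1+\gamma/w$, where $\gamma$ is the price spread and $w$ is the look-ahead window. We determine the best ratio on cooling workloads up to an absolute constant factor. In our setting, one replica is kept for $T$ slots among $n$ data centers. Its request rate never rises and has a fixed Get/Put mix, and its size never shrinks. Every departure from a data center, including a final retrieval, is billed at that data center's out-network price. For $1\le w\le T$, the optimal worst-case ratio is
$$\Theta\big(1+\min\{\log n,\ \log\log 2\gamma,\ \log\log(2T/w)\}\big).$$
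The lower bound holds for randomized algorithms, even with equal out-network prices. A deterministic algorithm matches it for arbitrary out-network prices. We also show that the bound $1+\gamma/w$ fails for every $\gamma>1$ once $w>2\gamma/(\gamma-1)$.

**Index Terms**—Cloud Storage, Data Migration, Hot and Cold Data, Online Algorithm, Competitive Ratio, Lower Bound

## 1 Introduction

A data center (DC) charges for keeping an object, for answering requests to it, and for sending it elsewhere. A popular object belongs where requests are cheap, and a forgotten one belongs where storage is cheap. The owner must pay for each move without knowing how quickly interest will fade.

Mansouri, Toosi and Buyya [1] study this problem for social network data. Their objects pass from a hot to a cold status, grow over time, and receive Gets and Puts in a fixed proportion. Their competitive analysis uses none of this structure. It gives upper bounds that are linear in $\gamma$, and no lower bound. This leaves two questions: (i) how well can an online algorithm do if it knows that the object only cools, and (ii) how much more do randomization and look-ahead provide?

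We answer both for one replica, with migration billed by the source DC and the final retrieval included in the bill. Our **contributions** are as follows.

- First, we construct cooling workloads on which every randomized algorithm has competitive ratio (CR) $\Omega(\Lambda)$, where
$$\Lambda=1+\log\min\{n,\ \log 2\gamma,\ \log(2T/w)\}.\tag{1}$$
All logarithms are to base 2. Since $T/w$ enters through a double logarithm, even a window of $\sqrt T$ slots improves the worst-case CR by at most a constant factor.
- Second, we give a deterministic $O(\Lambda)$-competitive algorithm for cooling workloads. Randomization is therefore also worth only a constant factor in the worst case. The upper bound extends to $r$ replicas at the cost of a factor $r$, if the admissible placements do not change over time and $n$ counts those placements.
- Third, we show that the upper bound fails if either cooling or the final retrieval is dropped. One of the two examples contradicts Theorem 2 of [1].

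## 2 Related Work

Earlier work falls into three groups.

**Online data placement.** The two algorithms of [1] follow the lazy migration and randomized fixed horizon schemes of Zhang et al. [2]. Erradi and Mansouri [3] treat two storage tiers. Zuo et al. [4] obtain a CR of at most 3 when copies may be created and deleted freely and all transfers cost the same. These studies do not determine the optimal CR for an object cooling through many DCs.

**Metrical task systems.** At a fixed object size, billing by the source DC gives a task system on a weighted star. For arbitrary tasks, and with an additive constant allowed, the deterministic CR is $2n-1$ [5] and the randomized CR is $\Theta(\log n)$ [6].

The closest work is by Bubeck and Rabani [7]. They prove that two fixed tasks on a *uniform* metric have worst-case CR $\Theta(\log n)$, both with and without randomization. Our lower bound adapts their random halving adversary [7, Lemma 10], and our SEARCH routine uses the elimination idea behind their upper bound. Their adversary switches freely between the two tasks, which a cooling workload cannot do, and their algorithm needs equal movement costs. Gan, Sun and Umboh [8] give a deterministic $2m$-competitive algorithm on weighted stars for $m$ request types, but only for service costs in $\{0,\infty\}$.

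**Capital investment and leasing.** Azar et al. [9] buy machines that become available over time. Their CR is $O(1+\min\{\log C,\log\log P,\log M\})$, where $C$ and $P$ are the spreads of capital and production costs and $M$ is the number of machines. With equal capital costs their CR is constant, whereas our lower bound holds with equal fees. We borrow budget doubling and geometric price classes from this line of work. Our nested intervals resemble those of Meyerson's parking permit problem [10]. Lemma 1, and the two-branch recursion that it makes possible, are the new ingredients of our algorithm.

## 3 System Model and Problem Definition

### 3.1 Challenges and Objectives

An object cools only once, so the treatment of one-time charges matters.

If the CR may have an additive constant that depends on the prices, the problem is trivial at fixed size. Following the currently cheapest DC takes at most $n-1$ moves. Like [1, Definition 10], we therefore allow no additive constant.

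If the last DC never charges for releasing the object, the problem is trivial for another reason. Prohibitive fees reduce it to guessing the first placement (Proposition 1). We therefore include one final retrieval in the bill. In the accounting of [1], which omits this charge, a CR of $\rho$ in our sense guarantees a cost of at most $\rho$ times the sum of the optimal cost and the largest fee for one migration.

### 3.2 Preliminaries

**Definition 1.** (Price List): Each DC $d$ in a set $D$ has a storage price $S(d)>0$, an out-network price $O(d)>0$, and an access price $a(d,v)>0$ for an object of size $v$. The function $a(d,\cdot)$ is nondecreasing and satisfies $a(d,2v)\le 2a(d,v)$. The list has *spread* at most $\gamma$ if each of $S$, $O$ and $a(\cdot,v)$ varies by a factor of at most $\gamma$ across $D$.

For example, let one unit of traffic consist of $g$ Gets and $p$ Puts, with request prices $t_g$ and $t_p$. The model of [1] then gives $a(d,v)=g\,(t_g(d)+vO(d))+p\,t_p(d)$. Gets that return one fixed-size item from a bucket are covered too. We assume that every DC in $D$ meets the latency requirement at all times.

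**Definition 2.** (Cooling Workload): Slot $t\in\{1,\dots,T\}$ has an object size $v_t>0$ and a *heat* $\lambda_t\ge0$, which is its number of units of traffic. The workload is *cooling* if $\lambda_t$ is nonincreasing and $v_t$ is nondecreasing. We put $v_{T+1}=v_T$.

**Definition 3.** (Cost): A schedule picks a DC $d_t$ for each slot. The *residential cost* of slot $t$ at $d$ is
$$c_t(d)=v_tS(d)+\lambda_t\,a(d,v_t).$$
A *stay* is a maximal run of slots at one DC. A stay at $d$ that ends with slot $t$ pays the *fee* $v_{t+1}O(d)$. The fee of the last stay is the final retrieval. The cost of a schedule is the sum of its residential costs and fees, and OPT is the least such cost.

### 3.3 Optimization Problem

**Definition 4.** (Competitive Ratio): An algorithm with window $w$ knows $T$ and the price list. It chooses $d_t$ after seeing the slots up to $t+w$. It is $\rho$-competitive on a class of workloads if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on each of them.

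We seek the best CR on cooling workloads, in the worst case over price lists with at most $n$ DCs and spread at most $\gamma$.

## 4 Lower Bound

Place the DCs on a line, so that storage becomes exponentially cheaper to the right and access becomes exponentially cheaper to the left. During a period of constant heat, only an interval of DCs is affordable. The length of the period sets the left end of this interval, and the total traffic sets the right end. The heat determines the midpoint.

A cooling adversary may thus shrink the interval as it likes, provided the midpoint never moves left. Ours cuts the interval into five equal parts and keeps the third or the fourth at random. It makes each period long enough to hide the next choice from the window.

**Theorem 1.** *Let $k,w\ge1$ and $T\ge 2^{5^k+1}w$. There is a price list with $2^k+1$ DCs, spread at most $2^{5^k}$ and equal out-network prices, for which every randomized algorithm with window $w$ has CR at least $k/16$ on cooling workloads.*

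*Proof.* See Appendix A. □

The construction uses a fixed size, an integer number of Puts per slot and no Gets. It is an instance of the model of [1] as written, and the bound holds with or without the final retrieval.

## 5 Online Algorithms

### 5.1 The Deterministic Algorithm for a Fixed Size

In this subsection the size is fixed and there is no look-ahead. Write $c_t(d)=s_d+\lambda_ta_d$, and let $f_d$ be the fee of $d$. The workload may end without notice, after at most $T$ slots. Put
$$N=\min\{n,\ \lceil\log\gamma\rceil+1,\ \lceil\log T\rceil+1\},\qquad L=\lfloor\log N\rfloor+1.$$

After rounding, only $N$ storage prices and $L+1$ fee classes matter. A binary search deals with one class in $L$ moves, but searching every class regularly would only give the bound $O(L^2)$. The algorithm instead tests a class with one move, called a *probe*. Either the probe shows that the whole class is expensive, or it lasts long enough to replace half of the work on the lower classes. A search is run only in the second case, where the saving pays for it.

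**Continuous time.** As in [5], we simulate a schedule that may move at any real time, with slot $t$ occupying $[t-1,t)$. The real algorithm serves slot $t$ at the DC with the least $c_t$ among those that the simulation occupies during that slot.

Let $\varepsilon=\min_d s_d/a_d$, and let $\hat\lambda(\tau)=\max\{\lambda_t,\varepsilon\}$ for $\tau\in[t-1,t)$. A time interval $I$ has length $|I|$ and *traffic* $X(I)=\int_I\hat\lambda$.

**Phases.** A phase has a budget $B$ and *retains* the DCs with $s_d\le B$ and $f_d\le B$. For such a DC, let $\hat s_d$ be $\max\{s_d,B/T\}$ rounded up to a power of two. Before rounding, these values differ by a factor of at most $\min\{\gamma,T\}$. Hence $\hat s$ takes at most $N$ values. The *rounded cost* is
$$\hat c(d,\tau)=\hat s_d+\hat\lambda(\tau)a_d,\qquad \hat c(d,I)=\hat s_d|I|+a_dX(I).$$
During slot $t$ it satisfies
$$c_t(d)\le\hat c(d,\tau)\le3c_t(d)+2B/T.\tag{2}$$
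For $0\le j\le L$, let $b_j=32B\cdot2^{j-L}$, and let $D_j$ be the set of retained DCs with $f_d\le b_j$. Thus $D_L$ contains all retained DCs.

**Algorithm 1: Probe and Search**

Start with $B=\min_d(c_1(d)+f_d)$. Run COOL($L$) as one phase, double $B$, and repeat until the workload ends.

COOL(0):

1. If $D_0=\emptyset$, return at once.
2. Otherwise, follow the DC of $D_0$ with the least $\hat c(d,\tau)$, breaking ties in a fixed order. Return when the rounded residential cost of this call reaches $b_0$.

COOL($j$), for $j\ge1$:

1. Run COOL($j-1$), and let $I$ be the interval that it occupies.
2. Let $Q=\{d\in D_j: a_dX(I)\le b_j\}$.
3. If $Q\ne\emptyset$, probe: move to a DC $q\in Q$ with the least $\hat s_q$. Remain there until the interval $I'$ of the probe satisfies $X(I')=X(I)$ or $\hat s_q|I'|=b_j$.
4. If there was a probe and $X(I')=X(I)$, run SEARCH($j$). Otherwise, run COOL($j-1$) again.

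SEARCH($j$):

1. List one DC for each coordinatewise minimal pair $(\hat s_d,a_d)$ of $D_j$. Order the list by increasing $\hat s$, and hence by decreasing $a$.
2. Move to a middle entry $e$. Remain there until the interval $I$ of this visit satisfies $\hat s_e|I|=b_j$ or $a_eX(I)=b_j$.
3. In the first case, delete $e$ and all later entries. Otherwise, delete $e$ and all earlier entries.
4. If the list is nonempty, go to step 2.

Each completed call yields evidence that the offline cost is large.

**Definition 5.** (Certified Interval): A closed interval $I$, possibly a single point, is *$0$-certified* if $D_0=\emptyset$ or
$$\int_I\min_{d\in D_0}\hat c(d,\tau)\,d\tau\ge b_0.$$
For $j\ge1$, it is *$j$-certified* if $\hat c(d,I)\ge b_j$ for all $d\in D_j$, and $I$ can be cut at some point into two $(j-1)$-certified intervals.

By induction, any interval that contains a $j$-certified interval is $j$-certified. On a cooling workload, a certificate can also be reused later.

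**Lemma 1.** *Let $I'$ begin where $I$ ends, and let $X(I')=X(I)$. If $I$ is $j$-certified, then so is $I'$.*

**Lemma 2.** *The interval of every completed call of COOL($j$) is $j$-certified.*

**Lemma 3.** *If the phase with budget $B$ is completed, then $\mathrm{OPT}>B$.*

**Lemma 4.** *A phase with budget $B$, completed or not, costs the simulation at most $32(9L+7)B$.*

**Theorem 2.** *Algorithm 1 is $128(9L+7)$-competitive on cooling workloads of fixed size with at most $T$ slots.*

*Proof.* The lemmas and the theorem are proved in Appendix B. □

### 5.2 Look-Ahead, Growth and Replicas

With a window, the first $w$ slots can be served optimally. Every later block of $w$ slots is no hotter than the block before it, so it can be treated as a single slot. To handle growth, we restart whenever the size crosses a power of two.

**Theorem 3.** *For $1\le w\le T$, there is a deterministic $O(\Lambda)$-competitive algorithm with window $w$ on cooling workloads. Only the storage prices need to have spread at most $\gamma$.*

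*Proof.* See Appendix C. □

**Corollary 1.** *For $1\le w\le T$, the optimal worst-case deterministic and randomized CRs on cooling workloads are both $\Theta(\Lambda)$.*

*Proof.* Let $N^*$ be the minimum in Equation (1). If $N^*\ge7$, apply Theorem 1 with $k=\lfloor\log_5(N^*-2)\rfloor$. Otherwise $\Lambda$ is bounded, and every CR is at least 1. Theorem 3 gives the upper bound. □

**Corollary 2.** *Consider $r$ replicas in the cost model of [1], on cooling workloads with a fixed mix of regions and request types. Charge the final retrieval at the least out-network price among the replicas. Suppose that same-provider discounts divide prices by at most $\delta$. For $1\le w\le T$, a deterministic algorithm has CR $O(r\delta\Lambda)$, where $n$ counts the admissible placements.*

*Proof.* The mix is fixed, so the set of admissible placements is fixed. Treat each placement $A$ as a DC, with $S(A)=\sum_{d\in A}S(d)$ and $O(A)=\min_{d\in A}O(d)$. These storage prices have spread at most $\gamma$. The access price of $A$ is built from sums and minima of affine functions of $v$ with nonnegative coefficients, so it meets Definition 1. By [1, Equation (4)], leaving $A$ costs between $vO(A)/\delta$ and $r\,vO(A)$. Apply Theorem 3. □

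## 6 Evaluation of the Assumptions

### 6.1 The Effect of the Final Retrieval

**Proposition 1.** *Fix $\gamma>1$ and $w$, and omit the final retrieval. With two DCs of spread $\gamma$ and cooling workloads, the worst-case deterministic CR is at least $\gamma-o(1)$ as $T\to\infty$. The randomized CR is at least $(\gamma+1)/2-o(1)$.*

*Proof.* See Appendix D. □

Never migrating is $\gamma$-competitive, so the deterministic bound is tight. The randomized bound contradicts the CR $1+\gamma/w$ of [1, Theorem 2] whenever $w>2\gamma/(\gamma-1)$. For the value $\gamma=1.52$ used there, this means $w\ge6$. The last step of that proof bounds a sum of migration costs by OPT, which can fail when a migration costs much more than a slot.

### 6.2 The Effect of Cooling

**Proposition 2.** *Fix $n\ge2$ and $w$, and allow the heat to rise. There is a price list with $n$ DCs for which every deterministic algorithm has CR at least $(n-1)/10$ when $T$ is large enough.*

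*Proof.* See Appendix D. □

In terms of $n$, cooling therefore lowers the deterministic CR from linear to logarithmic.

## 7 Conclusions and Future Work

For one cooling object, with source-billed migration and a final retrieval, the optimal CR is $\Theta(\Lambda)$. Randomization does not change its order, and look-ahead acts only through $\log\log(2T/w)$. These are asymptotic results with unoptimized constants. At $\gamma=1.52$, never migrating has a better guarantee than the one we prove for Algorithm 1. It remains open to find the leading constant, to decide whether the factor $r$ in Corollary 2 is needed, and to treat Get and Put rates that decay independently.

## Appendix A: Proof of Theorem 1

**Intervals.** Let $M=5^k$ and $h=\lfloor T/2^{M+1}\rfloor\ge w$. For a binary word $u$ of length $i\le k$, put
$$\ell_u=\sum_{j=1}^{i}(2+u_j)5^{k-j},\qquad m_u=\ell_u+5^{k-i}-1.$$
The empty word has the interval $[\ell_u,m_u]=[0,M-1]$. For $i<k$, write $y=5^{k-i-1}$. The interval of $u$ is $[\ell_u,\ell_u+5y-1]$, and those of $u0$ and $u1$ are
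$$[\ell_u+2y,\ \ell_u+3y-1]\quad\text{and}\quad[\ell_u+3y,\ \ell_u+4y-1].$$
These two are disjoint. Appending a bit strictly increases $\ell_u$, strictly decreases $m_u$, and does not decrease $\ell_u+m_u$.

**Prices.** The DCs are the integers $\ell_z=m_z$ for $z\in\{0,1\}^k$, together with $M$. The size is 1, and
$$S(x)=\frac{2^{-x}}{2h},\qquad a(x,\cdot)=\frac{2^{x-2M}}{2h},\qquad O(x)=1.$$
The spread is at most $2^M$.

**Workload.** Draw $z\in\{0,1\}^k$ uniformly. For $i=0,\dots,k$, let $u$ be the prefix of $z$ of length $i$. Stage $i$ lasts $2h\cdot2^{\ell_u}$ slots and has heat $2^{2M-\ell_u-m_u}$. The stages take fewer than $2h\cdot2^M\le T$ slots in total, and the remaining slots have heat 0. The workload is cooling because $\ell_u+m_u$ never decreases. The residential cost of stage $i$ at DC $x$ is
$$2^{\ell_u-x}+2^{x-m_u}.\tag{3}$$

**Offline cost.** Serve all stages at $x=\ell_z$, and then move to $M$. Over the stages, the exponents $\ell_u-x$ are distinct nonpositive integers, and so are the exponents $x-m_u$. By Equation (3), the stages cost less than 4. The remaining slots cost at most $T2^{-M}/(2h)<(h+1)/h\le2$, and the fees total 2. Thus $\mathrm{OPT}<8$.

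**Online cost.** Let $t_i$ be the last slot of the first half of stage $i$. The second half has at least $h\ge w$ slots. For $i<k$, the choice $d_{t_i}$ therefore depends only on $z_1,\dots,z_i$ and the algorithm's coins. With probability at least $1/2$, it lies outside the interval of $z_1\cdots z_{i+1}$.

In that event, Equation (3) shows that the first half of stage $i+1$ costs at least 1 at $d_{t_i}$. A migration also costs 1. So the algorithm pays at least 1 during slots $t_i+1,\dots,t_{i+1}$. These $k$ ranges are disjoint, so its expected cost is at least $k/2$. Some fixed $z$ then gives a ratio of at least $k/16$. □

## Appendix B: Proof of Lemmas 1–4 and Theorem 2

**Lemma 1:**

*Proof.* Write $I=[\tau_0,\tau_1]$. Since $\hat\lambda>0$, the equation $X([\tau_1,\varphi(\tau)])=X([\tau_0,\tau])$ defines an increasing, piecewise linear bijection $\varphi:I\to I'$. We have $\varphi(\tau)\ge\tau$. By cooling, at all but finitely many points,
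$$\varphi'(\tau)=\hat\lambda(\tau)/\hat\lambda(\varphi(\tau))\ge1.$$
Hence, for every retained $d$,
$$\hat c(d,\varphi(\tau))\,\varphi'(\tau)=\hat s_d\,\varphi'(\tau)+\hat\lambda(\tau)a_d\ge\hat c(d,\tau).$$
The same inequality holds for the minimum over $D_0$. Replacing a subinterval of $I$ by its image thus decreases none of the integrals in Definition 5. The images of the cut points of $I$ certify $I'$. □

**Lemma 2:**

*Proof.* The case $j=0$ is immediate. Let $j\ge1$. By induction, the interval $I$ of step 1 is $(j-1)$-certified.

Suppose that COOL($j-1$) is run again. Each $d\in D_j\setminus Q$ has $\hat c(d,I)>b_j$. If $Q\neq\emptyset$, the probe ended with $\hat s_q|I'|=b_j$, so each $d\in Q$ has $\hat c(d,I')\ge b_j$ by the choice of $q$. Cut the call at the end of $I$. Each part contains a completed call of COOL($j-1$) and is therefore $(j-1)$-certified.

Suppose instead that SEARCH($j$) is run. By Lemma 1, $I'$ is $(j-1)$-certified, so the same cut works. A deleted list entry has rounded cost at least $b_j$ on the visit that deleted it. Every entry is eventually deleted, and every $d\in D_j$ has both prices at least those of some entry. So every $d\in D_j$ has rounded cost at least $b_j$ during the search. □

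**Lemma 3:**

*Proof.* Suppose that $\mathrm{OPT}\le B$. A stay at $d$ costs at least $s_d+f_d$, so an optimal schedule uses only retained DCs. By Equation (2), its rounded cost, including fees, is at most $5B$.

By Lemma 2, the phase is $L$-certified. For each $j$, the certificate cuts it into $2^{L-j}$ consecutive closed pieces of level $j$, each made of $2^j$ pieces of level 0. Regard the stays of the optimal schedule as closed time intervals.

Consider a stay at $d\in D_j\setminus D_{j-1}$, with $j\ge1$, that meets $p\ge1$ pieces of level $j$. It contains all of them except possibly the first and the last, and its fee exceeds $b_j/2$. Its rounded cost is therefore at least
$$b_j/2+\max\{p-2,0\}\,b_j\ \ge\ p\,b_j/4\ =\ p\,2^jb_0/4.$$
It meets at most $p2^j$ pieces of level 0, so it can contribute $b_0/4$ to each of them.

A level-0 piece that meets no such stay is covered by stays in $D_0$. Then $D_0\ne\emptyset$, and the rounded residential cost on this piece is at least $b_0$. In total, the schedule pays at least $2^Lb_0/4=8B>5B$, a contradiction. □

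**Lemma 4:**

*Proof.* Charge each simulated visit its fee when it begins.

First consider the moves inside calls of COOL(0), other than the first move of each call. Suppose that the chosen DC of $D_0$ is $d$ at heat $\lambda$ and is $d'\ne d$ at a heat $\lambda'$ with $0<\lambda'<\lambda$. Then
$$\hat s_d+\lambda a_d\le\hat s_{d'}+\lambda a_{d'},\qquad \hat s_{d'}+\lambda'a_{d'}\le\hat s_d+\lambda'a_d.$$
Adding these gives $a_{d'}\ge a_d$, and then the second gives $\hat s_{d'}\le\hat s_d$. Equality would force $a_{d'}=a_d$, which the fixed tie-breaking order excludes. So each change strictly lowers $\hat s$. There are at most $N-1$ such moves in the whole phase, and their fees total at most $2^Lb_0=b_L$.

Let $K_j$ be the supremum of all other costs of a call of COOL($j$), completed or not. Then $K_0\le2b_0$. A probe costs at most $3b_j$, because its fee, its storage cost and its access cost are each at most $b_j$. For the access cost, note that $a_qX(I')\le a_qX(I)\le b_j$.

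A visit in SEARCH($j$) also costs at most $3b_j$. The list starts with at most $N$ entries, and each visit leaves at most half of them. So a search makes at most $L$ visits. Therefore
$$K_j\le\max\{\,2K_{j-1}+3b_j,\ \ K_{j-1}+3(L+1)b_j\,\}.$$
Since $b_j=2b_{j-1}$, the quotient $\kappa_j=K_j/b_j$ satisfies
$$\kappa_j\le\max\{\kappa_{j-1}+3,\ \ \kappa_{j-1}/2+3(L+1)\}.$$
By induction, $\kappa_j\le6(L+1)+3j$. The phase costs at most $K_L+b_L\le(9L+7)b_L$, and $b_L=32B$. □

**Theorem 2:**

*Proof.* The first budget is at most OPT, and it retains at least one DC. By Lemma 3, every later budget is less than $2\,\mathrm{OPT}$. So there are finitely many phases, and their budgets sum to at most $4\,\mathrm{OPT}$. By Lemma 4, the simulation costs at most $128(9L+7)\,\mathrm{OPT}$.

Simulating slot $t$ requires only $\lambda_1,\dots,\lambda_t$. By Equation (2), the real residential cost of each slot is at most the simulated one. The real schedule selects one simulated visit per slot, in chronological order. Distinct real stays thus select distinct visits, so the real fees are also at most the simulated fees. □

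## Appendix C: Proof of Theorem 3

Let $\rho$ be the ratio in Theorem 2 with $\lfloor T/w\rfloor$ in place of $T$. Then $\rho=O(\Lambda)$. That theorem uses $\gamma$ only to count rounded storage prices.

**Look-ahead at a fixed size.** Consider a cooling workload of fixed size with at most $T$ slots. Assume that its first $w$ slots, or all of them if there are fewer, are known at the start. Serve these slots optimally, counting a fee for the last stay. This costs at most OPT, because truncating a schedule does not raise its cost.

For $i\ge1$, let block $i$ consist of slots $iw+1,\dots,(i+1)w$. The last block may be shorter. Replace block $i$ by one coarse slot with cost $w(s_d+\lambda_{iw+1}a_d)$, and keep the fees. By cooling, a coarse slot costs at least as much as its block. The coarse workload is cooling and has at most $\lfloor T/w\rfloor$ slots. We run Algorithm 1 on it.

The coarse optimum is at most OPT. To see this, fix an optimal schedule for the original workload. For coarse slot $i$, consider the DCs that this schedule uses in slots $(i-1)w+1,\dots,iw$, and take the one with the least $s_d+\lambda_{iw+1}a_d$. Those $w$ slots all have heat at least $\lambda_{iw+1}$, so their residential cost covers the coarse slot. The selected stays are in chronological order, so the fees do not increase.

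The total online cost is therefore at most $(1+\rho)\,\mathrm{OPT}$.

**Growth.** An *epoch* is a maximal run of slots with the same value of $e=\lfloor\log v_t\rfloor$. Split each epoch into two *segments*: its last slot, and its other slots if there are any. Let $\mathrm{OPT}(\Pi)$ be the optimal cost of segment $\Pi$ alone, where every stay ending with slot $t$ pays $v_{t+1}O(d)$.

The last slot $t$ of an epoch can be recognized and served optimally, since $w\ge1$ reveals $v_{t+1}$. In the other segment, both $v_t$ and $v_{t+1}$ lie in $[2^e,2^{e+1})$. Replacing the size by $2^{e+1}$ multiplies every cost by a factor between 1 and 2. At the start of this segment, the window reveals which of the first $w$ slots belong to it. The fixed-size algorithm above thus serves it at cost at most $2(1+\rho)\,\mathrm{OPT}(\Pi)$. Joining the schedules of the segments can only remove fees.

It remains to bound $\sum_\Pi\mathrm{OPT}(\Pi)$. Cut an optimal schedule at the segment boundaries. Consider a stay at $d$ that ends with slot $t$, and put $e=\lfloor\log v_t\rfloor$. Each cut inside this stay adds a fee $v_{t'}O(d)$, where $t'\le t$ is the first slot of a segment. Each epoch has at most two such slots. The added fees therefore total at most
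$$2\,(v_t+2^e+2^{e-1}+\cdots)\,O(d)\le6\,v_{t+1}O(d),$$
which is six times the fee of the stay. So $\sum_\Pi\mathrm{OPT}(\Pi)\le7\,\mathrm{OPT}$, and the CR is at most $14(1+\rho)=O(\Lambda)$. □

## Appendix D: Proof of Propositions 1 and 2

**Proposition 1:**

*Proof.* The size is 1. DC $H$ has $(S,a)=(\gamma,\sqrt T)$, and DC $C$ has $(S,a)=(1,\gamma\sqrt T)$. Both have $O=\gamma T^{3/2}$.

The first workload has heat 1 for $w+1$ slots and heat 0 afterwards. Staying at $C$ serves it for $(1+o(1))T$. The second workload has heat 1 throughout. Staying at $H$ serves it for $(1+o(1))T^{3/2}$.

The algorithm cannot tell the two apart when it chooses $d_1$. Let $p$ be the probability that $d_1=H$. Any migration costs $\gamma T^{3/2}$. So the expected costs on the two workloads are at least
$$(p\gamma+1-p)\,T\qquad\text{and}\qquad((1-p)\gamma+p)\,T^{3/2}.$$
The larger coefficient is at least $(\gamma+1)/2$, and it equals $\gamma$ if $p\in\{0,1\}$. □

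**Proposition 2:**

*Proof.* We use an adversary that charges the algorithm's own state, as in [5], together with the standard averaging over several offline schedules.

Put $J=n-1$, $\eta=1/(2w+2)$ and $\theta=2^{-J}/J$. The size is 1. DC 0 has $(S,a,O)=(\theta\eta,\eta,1)$. For $1\le j\le J$, DC $j$ has $(S,a,O)=(2^{-j}\eta,\theta\eta,2^j)$. Heats are 0 or 1, so a slot costs at most $1/(w+1)$.

Let the algorithm choose $d_t$ and pay ALG in total. Define a delayed schedule by $d'_t=0$ for $t\le w+1$, and $d'_t=d_{t-w-1}$ afterwards. Set $\lambda_t=1$ if $d'_t=0$, and $\lambda_t=0$ otherwise. This fixes each heat before the algorithm sees it.

The two schedules differ in at most $w+1$ slots per stay of $d$, and every stay pays a fee of at least 1. The fees of $d'$ exceed those of $d$ by at most 1. Hence $d'$ costs at most $2\,\mathrm{ALG}+1\le3\,\mathrm{ALG}$.

For $1\le j\le J$, let offline schedule $j$ use DC 0 when $d'_t\ge j$, and DC $j$ otherwise. In a slot with $d'_t=i$, these $J$ schedules together pay at most
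$$\Big(J\theta+\sum_{j>i}2^{-j}\Big)\eta\le2\cdot2^{-i}\eta\le2c_t(d'_t).$$

If $d'$ has $n_j$ stays at DCs numbered at least $j$, then schedule $j$ pays at most $n_j(1+2^j)+2^j$ in fees. Since $\sum_{j=1}^{i}(1+2^j)\le3\cdot2^i$, the fees of all $J$ schedules total at most three times those of $d'$, plus $2^{J+1}$. Therefore
$$J\cdot\mathrm{OPT}\le9\,\mathrm{ALG}+2^{J+1}.$$
As $\mathrm{ALG}\ge\theta\eta T$, the right side is at most $10\,\mathrm{ALG}$ for large $T$. □
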